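# The inertia cost of grid-forming frequency shaping in linearized power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency shaping control removes the Nadir from the aggregate frequency of a power system, but relays act on individual bus frequencies. We determine, up to a factor of order $(\log\log n)^2$, how much inertia it takes to remove the Nadir at all $n$ buses of a linearized lossless network with an inverter at every bus. The answer depends on one network quantity $\Lambda$, the largest sum of short-circuit reactances over a subset of buses. With total droop gain $b$, every set of local linear plug-and-play controllers needs an inertia budget $a\ge b^2\Lambda/16$. Conversely, if $a$ is at least six times the installed generator inertia, an explicit passive control keeps every deviation per unit step within $\max\{1/b,\ O(\log\log n)\sqrt{\Lambda/a}\}$, on the network and on all of its reinforcements. The term $\sqrt{\Lambda/a}$ is unavoidable once $a$ exceeds $b^2$ times the largest effective reactance. On some networks the factor $\log\log n$ is also unavoidable for designs that must tolerate every reinforcement. Generators without a local inverter are covered with a larger budget, under an explicit coupling condition.

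## I. Introduction

A grid-forming inverter can be programmed with almost any relation between its power and its frequency. Jiang, Bernstein, Vorobev, and Mallada [1], building on [2], used this freedom to cancel the turbine lags of a power system. The aggregate dynamics then become $1/(as+b)$, whose step response has no Nadir. Individual buses inherit this property only approximately, and only in a tightly connected network. The aggregate model places no restriction on $a$ and does not depend on where the inertia is installed. The allocation of control resources was left open in [1].

Later work has addressed parts of this gap. Min, Pates, and Mallada [4] prove convergence to the aggregate response as the algebraic connectivity grows, for inputs without abrupt changes. Poolla et al. [3] trade Nadir against peak power for a weakly coupled inverter. Jiang et al. [6] tune the damping of inter-area modes under the proportionality assumption of [5]. Lyu, Zhang, and Jiang [7] allocate shaping resources by nonconvex optimization of an $\mathcal H_2$ cost, with Nadir elimination imposed on the aggregate model. Virtual inertia has been placed using quadratic criteria [8], [9] and numerical optimization with time-domain constraints [10], and topological limits are known for quadratic criteria [11]. None of these results says how small the peak at the worst bus can be made when the controllers themselves are free.

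We answer this question for linearized lossless networks, without assuming coherence or proportionality. Let $P$ be the largest frequency deviation over all times, all buses, and all locations of a unit step. Its steady-state counterpart is $1/b$. Let $X$ be the largest effective reactance and $\Lambda$ the *electrical length* defined in (4). Suppose that every bus hosts an inverter, and that $a$ is at least $b^2X$ and at least six times the installed inertia. Then the best peak over local linear plug-and-play designs with inertia budget $a$ satisfies

$$
\max\Big\{\frac1b,\ \sqrt{\frac{\Lambda}{6a}}\Big\}\ \le\ P^\star(a)\ \le\ \max\Big\{\frac1b,\ C\ell_n\sqrt{\frac{\Lambda}{a}}\Big\}, \tag{1}
$$

where $C$ is universal and $\ell_n$ is of order $\log\log n$.

We first prove the lower bound, which holds for any placement of the inverters. It also shows that eliminating the Nadir at every bus forces a mean settling time of at least $b\Lambda/16$ (Theorem 1). We then give a greedy allocation of inertia and a passive control that attain the upper bound, even if the network is later reinforced (Theorem 2). For the model of [1], where generators have no local inverter, a retuning of its second-order control eliminates the Nadir under a coupling condition and a larger budget (Theorem 3). We finally show that $\ell_n$ cannot be improved if the design must tolerate all reinforcements (Theorem 4).

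## II. Power System Model

The buses are indexed by $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $\mathbf j$ for the imaginary unit. The symbols $C$, $c$, and $O(\cdot)$ stand for positive universal constants and bounds. We set
$$J:=\lceil\log_2n\rceil,\qquad \ell_n:=\ln(2J).$$

*1) Bus Dynamics:* Bus $i$ maps its power imbalance to its frequency deviation through a real rational function $1/Y_i(s)$. Its droop gain is $b_i:=Y_i(0)\in(0,\infty)$. We put $b:=\sum_ib_i$ and $\pi_i:=b_i/b$. A generator contributes

$$
m_is+d_i+\frac{\alpha_i}{\tau_is+1} \tag{2}
$$

to $Y_i$, with positive parameters. The total installed inertia is $m_{\mathcal G}:=\sum_i m_i$, where $m_i=0$ at buses without a generator. An inverter contributes a function of our choice. Contributions at the same bus add.

**Definition 1 (Plug-and-play design and inertia budget).** A design $(Y_i)$ is *plug-and-play* if $sY_i(s)+k\ne0$ for all $i$, all $k\ge0$, and $\operatorname{Re}s>0$. It has *budget* $a$ if

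$$
\sum_iY_i(\sigma)\le a\sigma+b\qquad\forall\sigma>0. \tag{3}
$$

The first condition says that no bus has a growing mode when tied to an infinite bus through any reactance. It is in the spirit of [12] and holds for every passive $Y_i$. This includes (2) and the controllers of [1] under their stability condition. For generators and conventional virtual inertia, the least budget is the total inertia. For the control of [1], (3) is an equality with the parameter $a$ of that paper.

*2) Network Dynamics:* The linearized lossless network is described by a connected Laplacian $L$ with nonnegative edge weights. Buses without devices are removed by Kron reduction [13]. A *reinforcement* is any Laplacian $L'\succeq L$, obtained for instance by adding or strengthening lines.

**Definition 2 (Electrical length).** For $S\subset\mathcal N$ with $|S|\ge2$ and $i\in S$, let

$$
\frac1{x_i(S)}:=\min\{f^TLf:\ f_i=1,\ f=0\text{ on }S\setminus\{i\}\},\qquad
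\Lambda:=\max_S\sum_{i\in S}x_i(S). \tag{4}
$$

Thus $x_i(S)$ is the short-circuit reactance at bus $i$ when the other buses of $S$ are infinite buses. Let $X:=\max_{i\ne j}x_i(\{i,j\})$ be the largest effective reactance. Then $x_i(S)\le X$ and $2X\le\Lambda$.

*3) Closed-Loop Dynamics:* With $Y:=\operatorname{diag}(Y_i)$, a step $u$ in power injection produces the frequency deviations $\omega(t)=K(t)u$, where

$$
\hat K(s)=(sY(s)+L)^{-1}. \tag{5}
$$

The *worst-bus peak* is $P:=\max_{i,j}\sup_{t>0}|K_{ij}(t)|$. We set $P=\infty$ unless $s\hat K(s)$ is proper and stable.

When $P<\infty$, write $\hat K(s)=K_\infty/s+K_0+O(s)$ near the origin and let $a_0:=\sum_iY_i'(0)$. Matching powers of $s$ in $(sY+L)\hat K=I$ gives

$$
K_\infty=\frac{\mathbf 1\mathbf 1^T}b,\qquad LK_0=I-\pi\mathbf 1^T,\qquad \pi^TK_0=-\frac{a_0}{b^2}\mathbf 1^T. \tag{6}
$$

Hence $P\ge1/b$. We call the system *Nadir-free* if $P=1/b$. In that case no bus ever deviates by more than the steady-state amount, for any step whose entries share a sign. Monotonicity is not required.

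Since $K_0=\int_0^\infty(K-K_\infty)\,dt$, (6) also gives
$$\int_0^\infty\big(1-b\,\pi^TK(t)e_j\big)\,dt=\frac{a_0}b .$$
This is a classical error integral [15]. We call $a_0/b$ the *mean settling time*.

## III. Limits of Frequency Shaping

The function $\mu_i(s):=Y_i(s)/s$ is the apparent inertia of bus $i$. A plug-and-play bus cannot show more inertia on fast time scales than on slow ones.

**Lemma 1 (Apparent inertia).** *In a plug-and-play design, $\mu_i$ is positive and nonincreasing on $(0,\infty)$. For $\operatorname{Re}s\ge\sigma>0$ and $\kappa:=|s|/\sigma$,*

$$
|\mu_i(s)-\mu_i(\sigma)|\le15\kappa^6\big(\mu_i(\sigma)-\mu_i(2\sigma)\big). \tag{7}
$$

*Proof.* On $\operatorname{Re}s>0$ the function $sY_i$ omits $(-\infty,0]$, so it has no poles there. Its principal square root has positive real part and is real on the real axis. The Herglotz–Cauer representation [14] gives $\mu_i=z^2$ with
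$$z(s)=z_\infty+\int_{[0,\infty)}\frac{d\upsilon(\nu)}{s^2+\nu^2},$$
where $z_\infty\ge0$ and $\upsilon$ is a positive measure. This proves the first claim.

Taking the real part of $s+\nu^2/s$ shows that

$$
|s^2+\nu^2|\ge\frac{\operatorname{Re}s}{|s|}\,(|s|^2+\nu^2). \tag{8}
$$

Thus $|s^2+\nu^2|\ge(4\sigma^2+\nu^2)/(4\kappa)$, while $|s^2-\sigma^2|\le2\kappa^2\sigma^2$. With $\delta:=z(\sigma)-z(2\sigma)$, comparing integrands gives $|z(s)-z(\sigma)|\le3\kappa^3\delta$. Therefore $|z(s)+z(\sigma)|\le5\kappa^3z(\sigma)$. Multiply these bounds and use $\delta z(\sigma)\le\mu_i(\sigma)-\mu_i(2\sigma)$. ∎

**Theorem 1 (Inertia required by any plug-and-play design).** *Consider a plug-and-play design with $P<\infty$.*

*(i) If it has budget $a$, then $\Lambda\le4aP^2+2bXP$. In particular, $P\ge\sqrt{\Lambda/(6a)}$ whenever $a\ge b^2X$.*

*(ii) If it is Nadir-free, then $a_0\ge b^2\Lambda/16$. Hence its mean settling time is at least $b\Lambda/16$, and its budget is at least $b^2\Lambda/16$.*

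*Proof.* Let $f\in[0,1]^n$ satisfy $f_i=1$ and $f^TLf\le1/x$. For $\sigma>0$ we have $\hat K_{ii}(\sigma)\le P/\sigma$. The Cauchy–Schwarz inequality therefore gives
$$\frac\sigma P\le f^T(\sigma Y(\sigma)+L)f\le\sigma^2\sum_jf_j\mu_j(\sigma)+\frac1x .$$
Choose $\sigma=2P/x$ and apply Lemma 1 to obtain

$$
\sum_jf_j\mu_j(\sigma_0)\ge\frac{x}{4P^2}\qquad\text{for }0<\sigma_0\le2P/x. \tag{9}
$$

For a fixed $S$, the minimizers in (4) are harmonic outside $S$. They are therefore nonnegative and sum to $\mathbf 1$. Adding (9) over these minimizers yields

$$
\Lambda\le4P^2\sum_j\mu_j(\sigma_0)\qquad\text{for }0<\sigma_0\le2P/X. \tag{10}
$$

For (i), take $\sigma_0=2P/X$ and use (3). If $a\ge b^2X$, then $2bXP\le2aP/b\le2aP^2$.

For (ii), all entries of $K-K_\infty$, and hence of $K_0$, are nonpositive. By (6),
$$(e_i-\pi)^TL^\dagger(e_i-\pi)=(e_i-\pi)^TK_0(e_i-\pi)=[K_0]_{ii}+\frac{a_0}{b^2}\le\frac{a_0}{b^2}.$$
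The triangle inequality gives $X\le4a_0/b^2$, so $\sigma_0:=b/(2a_0)$ is allowed in (10). Using the sign of $K-K_\infty$ again,
$$\pi^T\hat K(\sigma_0)e_j\ge\frac1{b\sigma_0}-\frac{a_0}{b^2}=\frac1{2b\sigma_0}\qquad\forall j.$$
Since $\hat K(\sigma_0)\sigma_0Y(\sigma_0)\mathbf 1=\mathbf 1$, it follows that $\sum_jY_j(\sigma_0)\le2b$. Thus $\sum_j\mu_j(\sigma_0)\le4a_0$, and (10) gives $\Lambda\le16a_0/b^2$. Finally, (3) implies $a_0\le a$. ∎

**Remark 1 (Allocation is not free).** Inequality (9) is local. Every area tied to the rest of the grid through a reactance $x$ needs an apparent inertia of at least $x/(4P^2)$ of its own. The aggregate model cannot detect this requirement.

## IV. Network-Aware Frequency Shaping Control

We first show that all these local requirements can be met together with a total of order $\Lambda$. Let $\mathcal I\neq\emptyset$ be the set of inverter buses and fix $\bar\Lambda>0$.

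**Greedy allocation.** Start from $w_i=\bar\Lambda/n$ on $\mathcal I$ and $w_i=0$ elsewhere, and write $W:=\operatorname{diag}(w_i)$. For $k=J,J-1,\dots,0$, set $r=2^{-k}\bar\Lambda$ and visit each $i\in\mathcal I$ once. If $[(r^{-2}W+L)^{-1}]_{ii}>r$, add $r$ to $w_i$.

**Lemma 2 (Cost of the greedy allocation).** *The result satisfies $\sum_iw_i\le91\max\{\bar\Lambda,\Lambda\}$ and*

$$
[(\sigma^2W+L)^{-1}]_{ii}\le\min\Big\{\frac2\sigma,\ \frac n{\bar\Lambda\sigma^2}\Big\}\qquad\forall i\in\mathcal I,\ \sigma\ge1/\bar\Lambda. \tag{11}
$$

*Proof.* The left side of (11) is at most $1/(\sigma^2w_i)$ and is nonincreasing in $\sigma$ and $W$. This gives the second bound. It also shows that the left side is at most $r$ at each $\sigma=1/r$ that was visited. The first bound follows by monotonicity for $\sigma\le2^J/\bar\Lambda$, and from the second bound for larger $\sigma$.

Let the $t$-th addition place the amount $r_t$ at bus $i_t$. The sequence $r_t$ is nondecreasing. Because the test triggered this addition, there is a vector $f_t$ with $f_t(i_t)=1$ and

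$$
f_t^TLf_t\le1/r_t,\qquad\sum_{u<t}r_uf_t(i_u)^2\le r_t. \tag{12}
$$

As in the Vitali covering argument, scan the additions backward. Select $t$ if $f_v(i_t)\le1/3$ for every selected $v>t$. Let $\Sigma$ be the sum of the selected $r_t$. By (12), the additions rejected because of $v$ total at most $9r_v$. Hence all additions total at most $10\Sigma$. If at most one addition is selected, then $\Sigma\le\bar\Lambda$ and we are done.

Otherwise, the selected buses are distinct and form a set $S$ with $|S|\ge2$. From now on, $t$ and $v$ range over selected indices. View each line as a segment whose length is its reactance, and extend $f_t$ linearly, so that $f_t^TLf_t=\int|f_t'|^2$. Define
$$\varphi_t:=3\max\Big\{0,\ \min\Big(f_t-\tfrac23,\ \min_{v>t}\big(\tfrac23-f_v\big)\Big)\Big\}.$$
Then $\varphi_t(i_t)=1$ and $\varphi_t$ vanishes on the rest of $S$. Consequently $\int|\varphi_t'|^2\ge1/x_{i_t}(S)$.

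The sets $\{\varphi_t>0\}$ are disjoint. Almost everywhere on such a set, $|\varphi_t'|=3|f_v'|$ for some $v\ge t$, and then $r_v\ge r_t$. Thus $\sum_tr_t^2|\varphi_t'|^2\le9\sum_vr_v^2|f_v'|^2$ almost everywhere. Integrating and using (12) gives $\sum_tr_t^2/x_{i_t}(S)\le9\Sigma$. By the Cauchy–Schwarz inequality, $\Sigma^2\le9\Sigma\Lambda$, so $\Sigma\le9\Lambda$. ∎

Now fix a budget $a$, the droop gains $b_i$, and $\bar\Lambda\ge\Lambda$. At each bus $i\in\mathcal I$ we prescribe the total bus dynamics

$$
Y_i(s)=b_i+\bar m_i\,s\,y(T_0s),\qquad T_0:=\sqrt{a\bar\Lambda}, \tag{13}
$$

in one of two ways.

- *Design A, for an inverter at every bus.* Assume $a\ge6m_{\mathcal G}$, and $b_i>d_i+\alpha_i$ wherever there is a generator. Take $\bar\Lambda=\Lambda$ and
$$y(s)=1+\frac1{1+s}+\frac1J\sum_{k=1}^J\frac1{1+2^{-k}s},\qquad \bar m_i=m_i+\Big(\frac a3-m_{\mathcal G}\Big)\frac{w_i}{\sum_jw_j}.$$
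The inverter supplies (13) minus the local generator term (2).

- *Design B, for disjoint generator and inverter buses.* The generators on $\mathcal G=\mathcal N\setminus\mathcal I$ are left unchanged. Assume $a\ge2m_{\mathcal G}$ and take
$$y(s)=1+\frac1{1+s},\qquad \bar m_i=\frac{a-m_{\mathcal G}}2\,\frac{w_i}{\sum_jw_j}.$$

Both designs have budget $a$. Each inverter is passive and has the form $m_{\mathrm I}s+d_{\mathrm I}-\hat g_{\mathrm I}(s)$ of [1], with $d_{\mathrm I}>\hat g_{\mathrm I}(0)$. In Design B, $\hat g_{\mathrm I}$ is a single lag that is not matched to any turbine. In Design A, it is a sum of at most $J+2$ lags. Geometrically spaced lags are a standard way to obtain a nearly constant phase [16].

**Remark 2 (Computation).** The maximization in (4) need not be solved. Run the greedy allocation with $\mathcal I=\mathcal N$ and $\bar\Lambda=X$. The test vectors used for (10), applied to (11), give $\sum_iw_i\ge\Lambda/16$. Lemma 2 gives $\sum_iw_i\le91\Lambda$. The estimate $16\sum_iw_i$ can replace $\Lambda$ in Design A at the cost of a constant factor.

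## V. Transient Analysis

Fix a reinforcement $L'$ and introduce the normalized quantities
$$\gamma:=\frac1b\sqrt{\frac a{\bar\Lambda}},\qquad \Phi_i(s):=\bar\Lambda\frac s{T_0}Y_i\Big(\frac s{T_0}\Big),\qquad G(s):=\big(\bar\Lambda L'+\operatorname{diag}(\Phi_i(s))\big)^{-1}.$$
Then $G$ is the Laplace transform of $\tilde K(t):=\gamma bK(T_0t)$, and the system is Nadir-free exactly when $|\tilde K_{ij}|\le\gamma$ for all $i,j$. All effective reactances of $\bar\Lambda L'$ are at most $1$. With $M_i:=\bar m_i/a$ on $\mathcal I$ and $M_i:=m_i/a$ elsewhere,

$$
\Phi_i(s)=\begin{cases}M_is^2y(s)+\pi_is/\gamma,& i\in\mathcal I,\\[1mm] M_is^2+\dfrac s{\gamma b}\Big(d_i+\dfrac{\alpha_i}{1+\tau_is/T_0}\Big),& i\notin\mathcal I.\end{cases} \tag{14}
$$

For $\sigma>0$ we have $G(\sigma)\preceq\bar G(\sigma):=(\sigma^2\operatorname{diag}(M_i)+\bar\Lambda L)^{-1}$. Since $M_i\ge cw_i/\bar\Lambda$, Lemma 2 gives

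$$
\bar G_{ii}(\sigma)\le C\min\{1/\sigma,\ n/\sigma^2\}\qquad\forall i\in\mathcal I,\ \sigma\ge1. \tag{15}
$$

Let $D_i(\nu):=\operatorname{Im}\Phi_i(\mathbf j\nu)$, which is positive for $\nu>0$, and $D:=\operatorname{diag}(D_i)$. We will verify the following properties for each design.

**Assumption 1 (Normalized dynamics).** The functions $\Phi_i$ have no poles in $\operatorname{Re}s\ge-1/2$, and:

- (A1) For $|s|\le1/2$, we have $\delta(s):=\sum_i|\Phi_i(s)|\le C(|s|/\gamma+|s|^2)$ and $\sum_i\Phi_i(s)=s/\gamma+s^2\big(1+O(|s|+1/\gamma)\big)$.
- (A2) For $\nu\ge\nu_0>0$ and $-1/2\le\xi\le0$, we have $|\Phi_i'(\xi+\mathbf j\nu)|\le C(\nu_0)D_i(\nu)$, where $C(\nu_0)$ depends only on $\nu_0$.
- (A3) $G_{ii}(1)\le C$ for all $i$.

Define $\rho(\nu):=-\operatorname{Im}G(\mathbf j\nu)$ and
$$B:=\max_i\int_1^\infty G_{ii}(\sigma)\,d\sigma,\qquad H:=\max_{i,j}\sup_{t>0}\Big|\int_1^\infty\rho_{ij}(\nu)\sin(\nu t)\,d\nu\Big|,\qquad \eta:=\ln(2+B)+H.$$

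**Lemma 3 (Exact absence of overshoot).** *Under Assumption 1, $sG(s)$ is stable and $H\le CB$. There is a universal $C_*$ such that, if $\gamma\ge C_*\eta$, then for all $i,j,t$,*
$$|\tilde K_{ij}(t)|\le\gamma,\qquad|\tilde K_{ij}(t)-\gamma(1-e^{-t/\gamma})|\le C\eta.$$

*Proof.* *Step 1: Near the origin.* Let $\Gamma$ be the inverse of $\bar\Lambda L'$ grounded at bus $n$, padded with zeros. Its entries have modulus at most $1$. Write $\Delta:=\operatorname{diag}(\Phi_i)$. Where $\delta\le1/2$, the entries of $\Gamma_s:=\sum_{k\ge0}(-\Gamma\Delta)^k\Gamma$ have modulus at most $2$. A Schur complement in the basis $e_1,\dots,e_{n-1},\mathbf 1$ gives

$$
G=\Gamma_s+\frac{vv^T}{F},\qquad v:=\mathbf 1-\Gamma_s\Delta\mathbf 1,\qquad F:=\mathbf 1^T\Delta\mathbf 1-\mathbf 1^T\Delta\Gamma_s\Delta\mathbf 1. \tag{16}
$$

Here $|v_i-1|\le2\delta$ and $|F-\sum_i\Phi_i|\le2\delta^2$. So $G$ has a simple pole at $0$ with residue $\gamma\mathbf 1\mathbf 1^T$. Passivity and $D\succ0$ exclude all other poles in $\operatorname{Re}s\ge0$. Also, $G=O(|s|^{-2})$ at infinity for each fixed system. Hence $sG$ is stable.

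*Step 2: The spectral density.* Since $G$ is symmetric, $\rho=G^*DG\succeq0$ on the imaginary axis. The sine transform of the step response gives

$$
\tilde K(t)=\frac2\pi\int_0^\infty\rho(\nu)\sin(\nu t)\,d\nu,\qquad G(\sigma)=\frac2\pi\int_0^\infty\frac{\nu\rho(\nu)}{\sigma^2+\nu^2}\,d\nu. \tag{17}
$$

The second formula implies

$$
\int_0^1\nu\rho_{ii}\le\pi G_{ii}(1),\qquad\int_\sigma^{2\sigma}\rho_{ii}\le4\sigma G_{ii}(\sigma),\qquad\int_0^\infty\rho_{ii}(\nu)\arctan\nu\,d\nu\le\frac\pi2B. \tag{18}
$$

As $|\rho_{ij}|\le(\rho_{ii}+\rho_{jj})/2$, we obtain $H\le CB$ and

$$
|\tilde K_{ij}(t)|\le Ct+H. \tag{19}
$$

*Step 3: The slow pole.* From now on, $\gamma$ exceeds a sufficiently large universal constant. By (A1), $F(s)/s=1/\gamma+s(1+\epsilon(s))$ on a fixed disk, with $\epsilon$ analytic and $|\epsilon(s)|\le C(|s|+1/\gamma)$. Fix $\nu_0\le1/8$ such that $\delta\le1/2$ and $|\epsilon|\le1/4$ on $|s|\le4\nu_0$. Let $\beta:=\min\{\nu_0,1/(2C(\nu_0))\}$, and take $\gamma\ge8/\beta$.

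By Rouché's theorem, $F/s$ has exactly one zero $-\lambda$ in this disk. It is real, and $\lambda\gamma=1+O(1/\gamma)$ with $\lambda\le\beta/4$. Cauchy's estimate for $\epsilon'$ shows that the derivative of $F/s$ at $-\lambda$ is $1+O(1/\gamma)$. By (16), the residue of $G_{ij}$ there is $-\gamma_{ij}$ with $\gamma_{ij}=\gamma+O(1)$.

On $\beta/2\le|s|\le4\nu_0$ we have $|F/s|\ge|s|/2$, so the entries of $G$ are bounded by a constant. Hence $|G_{ij}'(-\beta+\mathbf j\nu)|\le C$ for $|\nu|\le\nu_0$.

*Step 4: The remaining poles.* Let $s=\xi+\mathbf j\nu$ with $-\beta\le\xi\le0$ and $\nu\ge\nu_0$. By (A2), $|\Phi_i(s)-\Phi_i(\mathbf j\nu)|\le D_i(\nu)/2$. Thus $\operatorname{Im}\Delta(s)\succeq D/2$, so $G(s)$ exists and $\|D^{1/2}G(s)D^{1/2}\|\le2$. The resolvent identity then gives
$$\|D^{1/2}G(s)e_i\|\le2\|D^{1/2}G(\mathbf j\nu)e_i\|=2\sqrt{\rho_{ii}(\nu)}.$$
From $G'=-G\Delta'G$ and (A2), we get $|G_{ij}'(s)|\le C(\rho_{ii}+\rho_{jj})$. Together with (18) and Step 3, this yields $\int_{\mathbb R}|G_{ij}'(-\beta+\mathbf j\nu)|\,d\nu\le C(1+B)$.

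Move the inversion contour to $\operatorname{Re}s=-\beta$ and integrate by parts. Only the poles $0$ and $-\lambda$ are crossed, so

$$
\big|\tilde K_{ij}(t)-\gamma+\gamma_{ij}e^{-\lambda t}\big|\le C(1+B)\,e^{-\beta t}/t. \tag{20}
$$

*Step 5: Conclusion.* Let $t_*$ be a large universal multiple of $\ln(2+B)$. For $t\ge t_*$, the right side of (20) is at most $e^{-\beta t/2}\le e^{-\lambda t}$. Since $\gamma_{ij}=\gamma+O(1)$, it follows that $|\tilde K_{ij}|\le\gamma$. Since also $\lambda\gamma=1+O(1/\gamma)$, the distance to $\gamma(1-e^{-t/\gamma})$ is $O(1)$.

For $t\le t_*$, (19) gives $|\tilde K_{ij}|\le C\eta$, and $\gamma(1-e^{-t/\gamma})\le t_*\le C\eta$. Both claims follow for $C_*$ large. ∎

**Theorem 2 (Frequency shaping at every bus).** *Suppose that every bus hosts an inverter, that $a\ge6m_{\mathcal G}$, and that $b_i>d_i+\alpha_i$ at generator buses. Under Design A, for every reinforcement $L'\succeq L$, the closed loop is stable and*

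$$
P\le\max\Big\{\frac1b,\ C\ell_n\sqrt{\frac\Lambda a}\Big\},\qquad
\Big|K_{ij}(t)-\frac{1-e^{-bt/a}}b\Big|\le C\ell_n\sqrt{\frac\Lambda a}\quad\forall i,j,t. \tag{21}
$$

*In particular, the system is Nadir-free if $a\ge C^2\ell_n^2b^2\Lambda$.*

*Proof.* We have $\sum_iM_i=1/3$ and $y(0)=3$, which gives (A1). Let $\psi(s):=s^2y(s)$. For $\operatorname{Re}s\ge-1/2$ we have $|y|\le5$ and $|sy'|\le4$, so $|\psi'|\le14|s|$. Also, $\operatorname{Im}\psi(\mathbf j\nu)\ge\nu^3/(1+\nu^2)$. These bounds give (A2). Property (A3) and $B\le CJ$ follow from (15).

We next show that $H\le C\ell_n$. For $1\le\nu\le2^J$, some $k\in\{1,\dots,J\}$ satisfies $2^{-k}\nu\in[1/2,1]$. Hence $\operatorname{Im}\psi(\mathbf j\nu)\ge2\nu^2/(5J)$, and $|\Phi_i'(\mathbf j\nu)|\le35JD_i(\nu)/\nu$. From $G'=-G\Delta'G$,
$$|\rho_{ij}'|\le\frac{CJ}\nu(\rho_{ii}+\rho_{jj}).$$

Consider the band $[\sigma,2\sigma]$ with $\sigma=2^k$ and $0\le k<J$. By (15) and (18), the integral of $|\rho_{ij}|$ over this band is at most $C$. Hence the total variation and the supremum of $\rho_{ij}$ on the band are at most $CJ/\sigma$. Direct estimation and integration by parts give
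$$\Big|\int_\sigma^{2\sigma}\rho_{ij}(\nu)\sin(\nu t)\,d\nu\Big|\le C\min\Big\{\sigma t,\ 1,\ \frac J{\sigma t}\Big\}.$$
The sum over $k$ is at most $C\ln(2J)$. The bands with $k\ge J$ contribute at most $C\sum_{k\ge J}n2^{-k}\le C$. Thus $\eta\le C\ell_n$.

Since $K(T_0t)=\sqrt{\Lambda/a}\,\tilde K(t)$ and $T_0\gamma=a/b$, Lemma 3 proves (21) when $\gamma\ge C_*\eta$. For $\gamma<C_*\eta$, it suffices to show that

$$
\Big|\int_0^1\rho_{ij}(\nu)\sin(\nu t)\,d\nu\Big|\le C(1+\gamma). \tag{22}
$$

Put $\nu_1:=c\min\{\gamma,1/\gamma\}$ with $c$ small. On $|s|\le2\nu_1$, (A1) gives $\delta\le1/2$ and $|F/s|\ge1/(2\gamma)$. By (16), $sG_{ij}$ is analytic there and bounded by $C(1+\gamma)$. Therefore $\nu\rho_{ij}(\nu)=\gamma+O((1+\gamma)\nu/\nu_1)$ on $[0,\nu_1]$. The sine integral is bounded, so this interval contributes $O(1+\gamma)$.

For $\sigma\le1$ we have two bounds on $G_{ii}(\sigma)$. First, $\sigma^2G_{ii}(\sigma)$ increases by (17), so $G_{ii}(\sigma)\le C/\sigma^2$. Second, $G_{ii}(\sigma)\le\gamma/\sigma+1$. This follows from Thomson's principle, by routing a unit flow from $i$ to ground with a fraction $\pi_k$ through the shunt $\Phi_k(\sigma)\ge\pi_k\sigma/\gamma$.

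By (18), each dyadic band covering $[\nu_1,1]$ thus contributes at most $C\min\{\gamma+\sigma,1/\sigma\}$. For $\gamma\ge1$, the second bound sums to $O(\gamma)$. For $\gamma<1$, the first sums to $O(1)$. This proves (22). ∎

Theorems 1 and 2 prove (1), both for the given network and for the worst case over its reinforcements.

We now turn to generators without a local inverter. With $M_{\mathcal G}:=\operatorname{diag}(m_i,\ i\in\mathcal G)$ and $L_{\mathcal{GG}}$ the corresponding block of $L$, define
$$T_{\mathcal G}:=\max_{i\in\mathcal G}\max\Big\{\tau_i,\frac{m_i}{d_i}\Big\},\qquad \zeta:=\max_{i\in\mathcal G}\frac2\pi\int_0^\infty[(\sigma^2M_{\mathcal G}+L_{\mathcal{GG}})^{-1}]_{ii}\,d\sigma.$$
The number $\zeta$ is the largest sum of modal amplitudes of an undamped generator after a local unit step, with all inverter buses held at nominal frequency.

**Theorem 3 (Generators without a local inverter).** *Let the generator and inverter buses be disjoint, with arbitrary positive inverter droop gains. There are universal $c,C$ such that, if*
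$$b\zeta\le c\qquad\text{and}\qquad a\ge C\,(J^2b^2\Lambda+JbT_{\mathcal G}),$$
*then Design B, with a suitable $\bar\Lambda$, is stable and Nadir-free for every reinforcement of $L$.*

*Proof.* Set $\gamma:=C_1J$, with $C_1\ge2$ to be fixed, and $\bar\Lambda:=a/(\gamma b)^2$. For $C$ large enough in terms of $C_1$, we have $\bar\Lambda\ge\Lambda$ and $T_0=a/(\gamma b)\ge T_{\mathcal G}$. For $i\in\mathcal G$, it follows that $\tau_i/T_0\le1$ and $M_i\le d_i/(\gamma b)$. In particular, $m_{\mathcal G}\le a/\gamma\le a/2$. Property (A1) now follows from (14).

At inverter buses, (A2) holds as in Theorem 2. At a generator, the derivative of $M_is^2$ is controlled by the damping term, since $M_i\le d_i/(\gamma b)$. For the turbine, let $\tau:=\tau_i/T_0$. On the strip in (A2), the derivative of $s/(1+\tau s)$ has modulus at most $4/(1+\tau^2\nu^2)$. The imaginary part of this function at $\mathbf j\nu$ is $\nu/(1+\tau^2\nu^2)$. Thus (A2) holds at generators too.

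Let $E(\sigma):=(\sigma^2M_{\mathcal G}/a+\bar\Lambda L_{\mathcal{GG}})^{-1}$ and $U:=-\bar\Lambda EL_{\mathcal{GI}}$. The matrix $U$ is nonnegative with row sums at most $1$, and block inversion gives $\bar G_{\mathcal{GG}}=E+U\bar G_{\mathcal{II}}U^T$. Therefore
$$\bar G_{ii}\le E_{ii}+\max_{j\in\mathcal I}\bar G_{jj}\qquad\forall i\in\mathcal G.$$
We have $E_{ii}\le X/\bar\Lambda\le1$ and $\int_0^\infty E_{ii}\,d\sigma\le\pi\gamma b\zeta/2$. With (15), this gives (A3) and
$$\eta\le C_2(J+\gamma b\zeta),$$
where $C_2$ does not depend on $C_1$. Choose $C_1\ge2C_*C_2$ and $c\le1/(2C_*C_2)$. Then $\gamma\ge C_*\eta$, and Lemma 3 applies. ∎

**Remark 3 (The coupling condition).** If no two generators are adjacent, then $\zeta=\max_{i\in\mathcal G}(m_iL_{ii})^{-1/2}$. Suppose also that $b_i\le b/4$ on $\mathcal G$. For a Nadir-free system, (9) with $f=e_i$ and $\sigma_0=2L_{ii}/b$ gives $m_iL_{ii}\ge b^2/8$. In this case the condition on $b\zeta$ is necessary up to its constant.

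## VI. Sharpness Analysis

Consider the complete binary tree of depth $J$ in which each edge from depth $k-1$ to depth $k$ has reactance $2^{-k}$. Its $n=2^J$ leaves are the buses. The interior nodes carry no devices and are removed by Kron reduction.

**Theorem 4 (The factor $\log\log n$ is necessary).** *This network has $2\le\Lambda\le4$. Every plug-and-play design with budget $a\ge b^2$ satisfies*
$$\sup_{L'\succeq L}P\ \ge\ c\,\ell_n\sqrt{\Lambda/a}.$$
*Consequently, a plug-and-play design that is Nadir-free for all reinforcements needs a budget of at least $c\,\ell_n^2b^2\Lambda$.*

*Proof.* Clearly $\Lambda\ge2X\ge2$. For $i\in S$, let $k_i$ be the depth of the highest ancestor of $i$ (possibly $i$ itself) whose subtree contains no other member of $S$. Then $x_i(S)\le4\cdot2^{-k_i}$. These subtrees are disjoint, so $\sum_i2^{-k_i}\le1$ and $\Lambda\le4$.

Replacing $Y_i(s)$ by $Y_i(s/\sqrt a)/\sqrt a$, we may assume $a=1$ and $b\le1$. Let $P\ge1$ now denote the supremum over reinforcements. We may assume that $J$ is large and $P\le\ln J$, since otherwise the claim is immediate. Put $p:=\lfloor(\log_2J)/100\rfloor$. We will prove $P\ge cp$.

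*Step 1: A scale with little dissipation.* By (3), $\sum_i\mu_i(1)\le2$. By Lemma 1 and the pigeonhole principle, there is an integer $k\in[J/4,J/2]$ such that, with $\sigma_0:=2^k$,
$$\sum_i\big(\mu_i(\sigma_0)-\mu_i(2\sigma_0)\big)\le16/J.$$
For a set $V$ of buses, write $\mu(V):=\sum_{i\in V}\mu_i(\sigma_0)$ and $\delta(V):=\sum_{i\in V}(\mu_i(\sigma_0)-\mu_i(2\sigma_0))$.

Among the nodes at depth $k+2p$, choose $v_1$ whose set of leaves minimizes $\mu+J\delta$. For $1\le h<p$, choose $v_{h+1}$ six levels below $v_h$ with the least $\mu$. Let $V_h$ be the set of leaves below $v_h$, let $x_h$ be the reactance of the edge above $v_h$, and put $N_h:=\mu(V_h)$. Then
$$x_{h+1}=x_h/64,\qquad N_{h+1}\le N_h/64,\qquad N_h\le18x_h,\qquad\delta(V_1)\le18x_1/J.$$

Applying (9) to the indicator of $V_h$ gives $N_h\ge x_h/(4P^2)$. Applying it to the other subtrees at depth $k+2p$ and summing gives $\mu(\mathcal N\setminus V_1)\ge1/(8P^2)$. Hence $N_0:=\mu(\mathcal N)\ge64N_1$ for large $J$.

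Partition the buses into $U_0:=\mathcal N\setminus V_1$, $U_h:=V_h\setminus V_{h+1}$ for $1\le h<p$, and $U_p:=V_p$. The bounds above give

$$
\mu(U_h)\ge\frac{x_p}{8P^2},\qquad\frac{\delta(U_h)}{\mu(U_h)}\le\frac{CP^22^{6p}}J\qquad(0\le h\le p). \tag{23}
$$

*Step 2: A reinforcement.* Multiply the susceptances of all tree edges, except those above $v_1,\dots,v_p$, by a factor tending to infinity. Each resulting network is a reinforcement, because Kron reduction preserves the order of quadratic forms. In the limit, the network is a chain $U_0,\dots,U_p$ with reactances $x_1,\dots,x_p$. Its node $h$ has apparent inertia $\sum_{i\in U_h}\mu_i(s)$.

Let $e:=e_i-e_j$ with $i\in U_p$ and $j\in U_0$. By a Schur complement on the full tree, $e^T\hat K(s)e$ converges to the corresponding function $g(s)$ of the chain wherever the chain matrix is invertible. Let $g_0(s)$ be the same function for the undamped chain with constant inertias $\mu(U_h)$.

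*Step 3: The undamped chain.* Use as coordinates the angle $z_0$ of $U_0$ and the successive angle differences $z_1,\dots,z_p$. The stiffness form is $\sum_{h\ge1}z_h^2/x_h$, and the inertia form is $\sum_{h,h'}N_{\max(h,h')}z_hz_{h'}$. After diagonal normalization, the off-diagonal inertia entries are at most $8^{-|h-h'|}$. So the inertia form lies between $5/7$ and $9/7$ times $\sum_hN_hz_h^2$.

By the min–max principle, the nonzero frequencies satisfy $\nu_h^2N_hx_h\in[7/9,7/5]$. Hence
$$\nu_{h+1}\ge40\nu_h,\qquad\nu_1\ge c4^p\sigma_0,\qquad\nu_p\le CP2^{8p}\sigma_0.$$
The vector $e$ does not excite the zero mode. Thus $g_0$ is the Laplace transform of $\sum_hA_h\sin\nu_ht$ with $A_h\ge0$. The comparison of forms also gives
$$g_0(\sigma)\ge\sum_{h=1}^p\Big(\tfrac97\sigma^2N_h+\frac1{x_h}\Big)^{-1}.$$
Integrating over $\sigma>0$, we obtain $\sum_hA_h\ge\sum_h\sqrt{7x_h/(9N_h)}\ge cp$.

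*Step 4: Aligning the modes.* We use a Riesz product, as in the proof of Sidon's theorem [17]:
$$Q(t):=\prod_{h=1}^p(1+\sin\nu_ht)=\sum_\theta q_\theta e^{-\mathbf j\theta t}\ge0,\qquad\sum_\theta|q_\theta|\le2^p.$$
Because $\nu_{h+1}\ge40\nu_h$, the mean of $Q$ is $1$ and the mean of $Q\sin\nu_ht$ is $1/2$. All their nonzero frequencies have modulus at least $\nu_1/2$. Averaging against $\sigma_0e^{-\sigma_0t}$ therefore changes these means by at most $2^{p+1}\sigma_0/\nu_1\le1/4$. Since $|e^TK(t)e|\le4P$ for every reinforcement,

$$
\sigma_0\sum_\theta q_\theta\,g_0(\sigma_0+\mathbf j\theta)\ge\frac14\sum_hA_h,\qquad\Big|\sigma_0\sum_\theta q_\theta\,g(\sigma_0+\mathbf j\theta)\Big|\le5P. \tag{24}
$$

The invertibility needed for the second inequality is checked next.

*Step 5: Comparing the chains.* At the points $s=\sigma_0+\mathbf j\theta$, we have $\kappa:=|s|/\sigma_0\le CP2^{8p}$. By (7) and (23), the inertias of the two chains differ by a relative amount of at most $\varepsilon:=CP^82^{54p}/J$.

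Let $\mathcal M:=\operatorname{diag}(\mu(U_h))$ and let $L_{\mathrm c}$ be the Laplacian of the chain. By (8),
$$\big\|s^2\mathcal M^{1/2}(s^2\mathcal M+L_{\mathrm c})^{-1}\mathcal M^{1/2}\big\|\le\kappa.$$
For large $J$ we have $\varepsilon\kappa\le1/2$. A Neumann series then shows that the chain matrix is invertible and that
$$\sigma_0|g(s)-g_0(s)|\le\frac{2\varepsilon}{\sigma_0}\Big(\frac1{\mu(U_0)}+\frac1{\mu(U_p)}\Big)\le C\varepsilon P^22^{8p}.$$
The two sums in (24) thus differ by at most $CP^{10}2^{63p}/J$, which tends to zero. Hence $P\ge cp$, which proves the first claim.

For the last claim, apply the first with the budget $\max\{a,b^2\}$ when $n$ is large. For bounded $n$, use Theorem 1(ii). ∎

## VII. Illustrations

The following examples are evaluated in closed form.

*Sparse grids.* Taking $S=\mathcal N$ gives $\Lambda\ge\sum_i1/L_{ii}$. Visiting $S$ along a tour of a spanning tree shows that $\Lambda$ is at most twice the total reactance of that tree. For bounded degrees and line reactances comparable to $x$, $\Lambda$ is therefore of order $nx$. If each bus has a fixed droop gain, Nadir elimination forces the mean settling time to grow at least as $n^2$.

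*Complete graphs.* With unit susceptances, $\Lambda=n/(n-1)$, although the algebraic connectivity is $n$. If each bus has droop gain $d$, Nadir elimination needs an average budget of at least $nd^2/16$ per bus. Large algebraic connectivity alone does not suffice.

*A common junction.* Connect $n$ equal units to one junction, each through $0.5$ p.u. on its own base, at $50$ Hz and with $5\%$ droop. Then $x=0.5/(100\pi)$, $X=2x$, $\Lambda=n^2x/(n-1)$, and $b=20n$. By Theorem 1(ii), Nadir elimination needs a budget of more than $0.039\,n^2$ seconds per unit. A typical value of $10$ s is insufficient from $n=16$ on. For $n=100$ and an average of $10$ s per unit, Theorem 1(i) gives $P>9/b$ for every plug-and-play design.

## VIII. Conclusions and Future Work

In a linearized lossless network with an inverter at every bus, the least budget that eliminates the Nadir at all buses with plug-and-play control lies between $b^2\Lambda/16$ and $\max\{6m_{\mathcal G},\ C\ell_n^2b^2\Lambda\}$. For smaller budgets, down to $\max\{6m_{\mathcal G},b^2X\}$, the best worst-bus peak follows the square-root law (1). The factor $\ell_n$ is necessary on some networks when the design must tolerate every reinforcement.

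The universal constants are not optimized, so Theorems 2 and 3 give orders of magnitude rather than practical gains. Future work includes: (i) deciding whether $\ell_n$ is needed for a single, exactly known network; (ii) narrowing the gap between Theorems 1 and 3 for generators without a local inverter; and (iii) incorporating losses, voltage dynamics, and inverter power limits.
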